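\documentclass[pre,a4paper,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Lg}{\mathcal L}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Universal level statistics for products and powers of isotropic random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the product of $n$ independent $N\times N$ random matrices with the $n$-th power of one of them, on the scale of the gaps between neighbouring singular values. We treat real and complex ensembles whose density satisfies a smoothness condition uniform in $N$. They include the isotropic orthogonal and unitary ensembles with any confining polynomial potential. For $\log N\ll n\ll\sqrt N$ we prove that the ratios of consecutive gaps, averaged over the spectrum, follow the GOE or GUE law for both the product and the power. Neither invariance nor independence of the entries is needed. For complex ensembles that are also uniformly log-concave and invariant under unitary conjugation, the exponent $1/2$ is sharp: the power has Poisson gap ratios for all $n\ge N^{1/2+\epsilon}$.
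\end{abstract}

\maketitle

\section*{Introduction}

Free probability determines the spectra of products of large random matrices. Using the Haagerup--Larsen theorem \cite{hl}, Burda, Nowak and Swiech \cite{bns} showed that a product $x_1\cdots x_n$ of independent isotropic matrices has the same limiting eigenvalue density as the power $x_1^n$. They interpreted this as self-averaging, and gave numerical evidence for real ensembles. The limiting singular value densities agree as well \cite{hl}. These statements concern global densities at fixed $n$. We ask whether one matrix also reproduces the product on the scale of single levels, for how many factors it does so, and whether the answer depends on the ensemble.

For products of complex Ginibre matrices the local statistics of singular values are known from exact formulas. They are those of the GUE for $n\ll N$, and the spectrum crystallizes for $n\gg N$ \cite{abk,lww}. Liu and Zou \cite{lz} treat the upper edge for real Ginibre products, and for words of slowly growing length. Bulk universality is known for a fixed noncomposite polynomial in Wigner matrices \cite{poly}. For Ginibre powers, Seleznova and D\"ornemann \cite{sd} find that the mean squared singular value departs from the free prediction at $n\asymp\sqrt N$. Numerical work suggests that Wigner--Dyson statistics of finite-time Lyapunov exponents hold far beyond solvable models \cite{hst}.

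We prove that product and power share the Wigner--Dyson gap statistics up to $n=o(\sqrt N)$, for all smooth real or complex ensembles. For a large class of complex isotropic ensembles we prove that the power has Poisson statistics beyond this scale. No Gaussian or determinantal structure is assumed. The first result comes from a Wishart-type factor that a small similarity transformation uncovers. The second comes from a localization estimate.

Some tools are borrowed. Conditioning a log-gas on the particles outside a window follows \cite{bey}, and the use of convexity in the gaps follows \cite{ehl}. The localization argument adapts \cite{am,cgk} to an effective model that resembles the power-law band matrices of \cite{prbm}. Appendix C uses isotropic averaging \cite{thoma} and the recursion of \cite{cm}.

We first define the ensembles and state the results. The derivation and examples follow, and three appendices supply the technical estimates.

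\section*{Smooth and isotropic random matrices}

Matrices have entries in $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$). We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\Delta$ for the Vandermonde determinant. Constants $c,C>0$ do not depend on $N$. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$.

A function $\rho\ge0$ of a matrix is \emph{regular at $x$} if $\|x\|\le C$ and there is a matrix $A$ with $\|A\|\le CN$ such that
\be\label{reg}
\rho(x+a)\ge\rho(x)\exp\big(\re\Tr A^\dagger a-CN\|a\|_2^2\big)\qquad\mbox{for }\|a\|\le c .
\ee
An ensemble is \emph{smooth} if it has a density that is regular at the sampled matrix with overwhelming probability. It is \emph{convex} if, in addition, $\beta=2$, the density $e^{-\mathcal V}$ is invariant under unitary conjugation, and $\mathcal V(x)-cN\|x\|_2^2$ is convex. The value $\mathcal V=+\infty$ is allowed.

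The main example is the isotropic unitary or orthogonal ensemble (IUE, IOE)
\be\label{iue}
\rho(x)\propto e^{-N\Tr V(x^\dagger x)},
\ee
where $V$ is a nonconstant polynomial with positive leading coefficient. It is always smooth. For $\beta=2$ it is convex if $V(t^2)$ is uniformly convex in $t$.

We use two consequences of (\ref{reg}). First, condition on all coordinates outside a subspace of real dimension $r\le2N$. Integrating (\ref{reg}) over a ball of radius $c\sqrt{r/2N}$ bounds the conditional density at regular points by $(CN)^{r/2}$. The component $\xi$ of $x$ in that subspace therefore satisfies
\be\label{ball}
{\rm Prob}(x\mbox{ regular},\ \|\xi\|_2\le t)\le\big(Ct\sqrt{N/r}\big)^r .
\ee
Second, let $\Phi$ be built from a bounded number of sums and products of bounded matrices, bounded inverses, and square roots of matrices $\ge c$. Then $\Phi$ is locally Lipschitz in every Schatten norm, and its second order remainder has trace norm at most $C\|a\|_2^2$. (For the square root use Cauchy's formula.) So $\rho\circ\Phi$ is regular at a bounded $y$ if $\rho$ is regular at $\Phi(y)$.

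\section*{Main result}

The \emph{levels} of a matrix are the logarithms of its singular values. For a product of $n$ factors they are $n$ times the finite-time Lyapunov exponents. We describe them by gap ratios, which need no unfolding \cite{oh}. Fix $j_0\ge2$ and a continuous function $f$ on the simplex in $\mathbb R^{j_0}$. For points $E_1<\dots<E_m$ put
\be
\G=\frac1{m-j_0}\sum_{i=1}^{m-j_0}
f\left(\frac{E_{i+1}-E_i}{E_{i+j_0}-E_i},\dots,\frac{E_{i+j_0}-E_{i+j_0-1}}{E_{i+j_0}-E_i}\right).
\ee
Let $\G_1$ and $\G_2$ be the limits of $\G$ for the eigenvalues of the GOE and the GUE. Let $\G_0$ be the Poisson value, which is the uniform average of $f$.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $x_1,\dots,x_p$ be independent matrices from a smooth ensemble, and let $n=pk$, where $p$ and $k$ may depend on $N$. If $n/\log N\to\infty$ and $n/\sqrt N\to0$, then the levels of $(x_1\cdots x_p)^k$ satisfy $\G\to\G_\beta$ in probability.}

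\medskip\noindent The product is the case $k=1$, and the power is the case $p=1$.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $x$ come from a convex ensemble, and let $n\ge N^{1/2+\epsilon}$ for a fixed $\epsilon>0$. Then the levels of $x^n$ satisfy $\G\to\G_0$ in probability.}

\medskip\noindent The proof of Theorem 1 extends to any order of the factors, under one hypothesis. Call the levels \emph{spread} if, for some $L$ with $L/\log N\to\infty$, the largest number of levels in an interval of length $L$ is $o(N)$ in probability.

\medskip\noindent\textbf{Theorem 3.} \emph{Let $Y$ be a word of length $n=o(\sqrt N)$, without inverses or adjoints, in a fixed number of independent matrices from a smooth ensemble. If its levels are spread, then $\G\to\G_\beta$ in probability.}

\medskip\noindent The threshold has a simple explanation. Neighbouring levels are about $n/N$ apart, and nonnormality couples them with strength about $N^{-1/2}$.

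\section*{Derivation}

We use the following facts without comment. The value of $\G$ changes by $o(1)$ if $o(m)$ points are removed, or if all but $o(m)$ gaps are multiplied by $1+o(1)$. If the points are cut into long consecutive strings, $\G$ is the weighted average of its values on the strings, up to $o(1)$.

\subsection*{Reduction to a block}

Let $Y=a\mu b^{-1}$, with $\mu$ diagonal and invertible and $\|a^{\pm1}\|,\|b^{\pm1}\|\le\kappa$. Split the indices into sets $S,M,B$, with $|\mu_{ii}|\le e^u$ on $S$ and $|\mu_{ii}|\ge e^{u'}$ on $B$. On $\mathbb F^M$ define
\be
|\xi|_{\rm in}={\rm dist}(b\xi,b\mathbb F^S),\qquad |\xi|_{\rm out}={\rm dist}(a\xi,a\mathbb F^B).
\ee
The \emph{block levels} $E^M_i$ are the levels of $\mu$ as a map from the first norm to the second. They lie within $2\log\kappa$ of the ordered numbers $\log|\mu_{ii}|$, $i\in M$.

\medskip\noindent\textbf{Lemma 1.} \emph{If $u+\Lambda\le E^M_i\le u'-\Lambda$ and $\theta=\kappa^2e^{-\Lambda}\le1/2$, then $|E_{|S|+i}(Y)-E^M_i|\le3\theta$.}

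\medskip\noindent\emph{Proof.} Let $s=e^{E_i^M}$. On some $i$-dimensional subspace of $\mathbb F^M$ we have $|\mu\xi|_{\rm out}\le s|\xi|_{\rm in}$. For $\xi$ in it choose $\xi_B\in\mathbb F^B$, linear in $\xi$, with $\|a\mu(\xi+\xi_B)\|=|\mu\xi|_{\rm out}$. Then $\|b\xi_B\|\le\theta|\xi|_{\rm in}$. For $\xi_S\in\mathbb F^S$ put $r=\|b(\xi_S+\xi)\|\ge|\xi|_{\rm in}$. We get
\[
\|b(\xi_S+\xi+\xi_B)\|\ge(1-\theta)r,\qquad \|a\mu(\xi_S+\xi+\xi_B)\|\le(1+\theta)sr .
\]
The min-max principle gives the upper bound. The same argument for $Y^{-1}$ gives the lower bound. $\square$

\subsection*{A criterion for Wigner--Dyson statistics}

\noindent\textbf{Lemma 2.} \emph{Let $m\le N$, $L\ge1$ and $NL^2/m^2\to0$. Let $E\in\mathbb R^m$ have density $|\Delta(E)|^\beta\varphi(E)$ with $\varphi$ symmetric. Suppose that, with probability tending to one, $\max E_i-\min E_i\le L$ and there is $a=a(E)\in[-CN,CN]^m$ with}
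\be\label{par}
\varphi(E+h)\ge(1-N^{-10})\,\varphi(E)\,e^{a\cdot h-CN|h|^2}\qquad\mbox{for }\max|h_i|\le c .
\ee
\emph{Then $\G\to\G_\beta$ in probability, and all gaps exceed $N^{-5}$ with probability tending to one.}

\medskip\noindent\emph{Proof.} Order the coordinates, and call $E$ typical if the two assumptions hold at $E$. Moving all $E_j$ with $j>i$ up by $t\le N^{-3}$ increases $|\Delta|$ and, at a typical point, lowers $\varphi$ by at most a factor 2. So the conditional density of the gap $g_i=E_{i+1}-E_i$ is at most $2N^3$ at typical points. This proves the claim on gaps, which we add to the definition of typical.

If $g_i\le c$, apply (\ref{par}) to the $h$ that exchanges $E_i$ and $E_{i+1}$. Since $\varphi$ is symmetric,
\[
a_i-a_{i+1}\le2N^{-5}+CNg_i .
\]
For $g_i>c$ this bound is trivial. The differences telescope, so $\sum_i|a_{i+1}-a_i|\le CNL$.

Cut the indices into windows of size $K$, where $K\to\infty$ and $K^5NL^2/m^2\to0$. Let $I$ be the interval between the two points flanking a window, and put $\ell=K^2L/m$. For all but a fraction $O(1/K)$ of the windows, $|I|\le\ell$ and $a_i$ varies by at most $N\ell$ in the window. Move the points of such a window anywhere in $I$, keeping their sum fixed. The exponent in (\ref{par}) is then $O(KN\ell^2)=o(1)$, so $\varphi$ drops by at most a factor 2.

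Now condition on the outside points and on the sum. On the configurations just described, the conditional law is at most twice the conditional law with $\varphi=1$. Lemma 4 in Appendix A shows that under the latter $\G$ converges uniformly to a constant depending only on $f$ and $\beta$. The Gaussian ensemble satisfies our hypotheses with $m=N$ and $L=O(1)$, so this constant is $\G_\beta$. $\square$

\subsection*{A hidden Wishart factor: proof of Theorems 1 and 3}

Let $Y$ be the matrix of either theorem. Appendix B shows that the levels in Theorem 1 are spread, so we may assume this in both cases.

By (\ref{ball}), applied to the distance of each column from the previous ones, $\E[\log^-|\det x|;\ x\mbox{ regular}]\le CN$. All levels are at most $Cn$, and their sum is $\log|\det Y|$. Fix a small $\delta>0$; constants may now depend on it. With probability at least $1-\delta$, all but $\delta N$ levels lie in $[-Cn,Cn]$. In particular $L\le n$ for large $N$.

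The group $GL_N(\mathbb F)$ acts on the factors so that $Y\mapsto gYg^{-1}$. For a word or a power we conjugate every letter. For $p\ge2$ we replace $x_1,x_p$ by $gx_1,x_pg^{-1}$. Both actions preserve Lebesgue measure.

Take $g=1+G/10$, where $G$ is an independent Ginibre matrix with entries of variance $1/N$. Let $x^0$ be the factors transformed by $g^{-1}$, and \emph{condition on $x^0$}. Then $Y=gY_0g^{-1}$ with $Y_0$ fixed. The conditional density of $g$ is proportional to its Gaussian density times the density of the factors at $g\cdot x^0$. With overwhelming probability it is regular at $g$, and $\|g^{\pm1}\|\le2$.

Write $Y_0=U\mu V^\dagger$ for the singular value decomposition. We use Lemma 1 with $a=gU$, $b=gV$ and $\kappa=2$. Cut the line into intervals of length $L$, with a uniformly random offset. For one interval, let $S,M,B$ index the levels of $Y_0$ below, in and above it. Put $m=|M|=o(N)$ and $q=\lfloor\delta N\rfloor$. Discarding intervals that hold $O(\delta N)$ levels in total, we may assume
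\[
m\ge cNL/n,\qquad \big||B|-|S|\big|\ge m+q .
\]
We treat $|B|>|S|$. The other case follows from $Y^{-1}$, since (\ref{par}) is invariant under $E\to-E$.

Let $U_X,V_X$ be the spans of the singular vectors indexed by $X$. Counting dimensions, we find a $q$-dimensional subspace $\mathcal B_1\subset U_B$ orthogonal to $V_S+V_M$. Put $\mathcal B_2=U_B\ominus\mathcal B_1$, and condition on the restriction of $g$ to $\mathcal B_1^\perp$. This fixes the norm $|\cdot|_{\rm in}$ and the three spaces
\[
g\mathcal B_2,\qquad g(\mathcal B_2+U_M)\ominus g\mathcal B_2,\qquad \big(g(\mathcal B_2+U_M)\big)^\perp .
\]
Let $F_0,F_1,F_2$ be the components of $g|_{\mathcal B_1}$ in these spaces, and condition also on $F_0$ and $F_2$. The singular values of $F_2$ lie in $[1/2,2]$. In a basis orthonormal for $|\cdot|_{\rm in}$ there is a fixed invertible $m\times m$ matrix $R$ with
\be\label{wish}
|\mu\xi|^2_{\rm out}=\min_\zeta\big(\|R\xi-F_1\zeta\|^2+\|F_2\zeta\|^2\big)=\xi^\dagger R^\dagger(1+WW^\dagger)^{-1}R\,\xi,
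\qquad W=F_1(F_2^\dagger F_2)^{-1/2}.
\ee
The $m\times q$ matrix $W$ has a density that is regular at $W$ with overwhelming probability. By (\ref{ball}), for a unit vector $e$, the event that $W$ is regular and $\|e^\dagger W\|\le t$ has probability at most $(Ct)^{\beta q}$. A net of size $(C/t)^{\beta m}$ shows that $WW^\dagger\ge c$ with overwhelming probability.

Write $W=A^{1/2}O$ with $OO^\dagger=1$, and put $P=(1+A)^{-1}$. Lebesgue measure in $W$ is the product of the uniform measure in $O$, the $GL_m$-invariant measure in $P$, and powers of $\det A$ and $\det(1+A)$ with exponents $O(N)$. The resulting density is regular in $P$.

Diagonalize $R^\dagger PR=\omega e^{2E}\omega^\dagger$, so that $E$ is the vector of block levels. The invariant measure becomes $\prod_{i<j}\sinh^\beta|E_i-E_j|\,dE\,d\omega$. Replacing $E$ by $E+h$ at fixed $\omega$ replaces $P=\Theta\Theta^\dagger$ by $\Theta e^{2h}\Theta^\dagger$, where $\Theta=(R^\dagger)^{-1}\omega e^E$ has norm at most 1. The function $\log(\sinh t/t)$ is convex and 1-Lipschitz.

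Thus, with overwhelming probability, the joint density of $(E,\omega,O)$ divided by $|\Delta(E)|^\beta$ satisfies (\ref{par}) with prefactor 1. Integrate over the pairs $(\omega,O)$ where this holds, and apply Jensen's inequality. This gives (\ref{par}) for the law of $E$, with the conditional probability of those pairs as prefactor. That prefactor exceeds $1-N^{-10}$ with overwhelming probability.

Since $NL^2/m^2\le Cn^2/N\to0$, Lemma 2 applies, uniformly over the intervals kept. By the random offset, only $o(N)$ levels lie within $20\log N$ of an endpoint. By Lemma 1 the other block levels agree with the true ones up to $N^{-10}$, while their gaps exceed $N^{-5}$. Average over the intervals and let $\delta\to0$. $\square$

\subsection*{Clusters of eigenvalues}

We turn to Theorem 2 and may assume $\epsilon<1/2$. An event is \emph{negligible} if its probability is $O(N^{-D})$. Here $D$ is a large absolute constant, which is lowered by a bounded amount finitely many times. The letter $\Lg$ denotes a power of $\log N$. For $\eta>0$ small in terms of $\epsilon$ and the ensemble, put
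\[
w=N^{-1/2-\eta},\qquad \ell=N^{-1/2+\eta/2},\qquad \sigma=w/\log^2N .
\]
Label the eigenvalues $\lambda_i$ in random order. Let $z_i=\lambda_i+\sigma\zeta_i$, with independent standard complex Gaussians $\zeta_i$, and \emph{condition on all $z_i$}. This fixes the geometry but leaves the eigenvalues free to move.

Cut the plane into annuli of width $w$, with a random offset. Join two points $z_i$ if they are within $3w$. For a given annulus, let $M$ be the union of the components that meet it. Let $S$ and $B$ be the remaining points inside and outside. Split $M$ into \emph{clusters} by joining points within distance $\ell$.

The counting bounds (\ref{count}) and (\ref{corr}) of Appendix C give the following, with probability tending to one. The components have bounded size by (\ref{count}). The clusters have bounded size by (\ref{corr}), since $k$ connected points occupy a region of area $O(w\ell)=O(N^{-1-\eta/2})$. By (\ref{corr}) for one and two points, and by the random offset, all but $o(N)$ points lie in annuli with these properties:
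\begin{itemize}
\item the radius is at least $1/\log N$, and $Nw/\Lg\le m=|M|\le Nw\Lg$;
\item all but $o(m)$ points of $M$ are one-point clusters (\emph{singletons}) lying at least $3w/\log N$ inside the annulus.
\end{itemize}
Fix such an annulus. Choose a point $z_\alpha$ in each cluster $\alpha$. With $d_{\alpha\gamma}$ the distance between clusters, set $v_{\alpha\gamma}=\log N/(\sqrt N d_{\alpha\gamma})$ and $v_{\alpha\alpha}=0$. The clusters lie along a circle and are $\ell$ apart, so
\be
\sum_\gamma v_{\alpha\gamma}\le\bar v:=CN^{-\eta/2}\log^2N .
\ee

Let the rows of $b_\alpha$ be a basis of the left invariant subspace of $\alpha$, so that $b_\alpha x=t_\alpha b_\alpha$. For $X=S,B$, restrict $b_\alpha$ to the right invariant subspace of $X\cup M$. Call the result $b^X_\alpha$, and put $\Gamma^X_{\alpha\gamma}=b_\alpha^Xb_\gamma^{X\dagger}$. Take $a=b$ in Lemma 1 to be the eigenvector matrix. In the coordinates $b_\alpha$ the two norms have matrices $(\Gamma^S)^{-1}$ and $(\Gamma^B)^{-1}$. So the block levels solve
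\be\label{pencil}
Q\phi=0,\qquad Q=e^{-2E}\mu\,\Gamma^S\mu^\dagger-\Gamma^B,\qquad \mu=\oplus_\alpha t_\alpha^n .
\ee

The \emph{shift} of $\alpha$ by $\delta\in\mathbb C$ adds to $x$ the orthogonal projection onto the right invariant subspace of $\alpha$, multiplied by $\delta$. In Schur coordinates with $\alpha$ first it is a translation. It replaces $t_\alpha$ by $t_\alpha+\delta$. It changes $b_\alpha$ analytically, if we keep $b_\alpha$ fixed on that subspace. It leaves $t_\gamma$ and $b^X_\gamma$ unchanged for $\gamma\ne\alpha$. Let $\varrho_\alpha(\delta)$ be the ratio of the probability densities after and before the shift.

\medskip\noindent\textbf{Lemma 3.} \emph{With probability tending to one in $z$, there is an event $\Omega$ with negligible complement on which the following hold.}
\begin{enumerate}
\item[(i)] \emph{$|\lambda_i-z_i|\le w/\log N$, and the eigenvector matrix has condition number at most $N^C$.}
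\item[(ii)] \emph{$\varrho_\alpha(\delta)\ge\exp(\re(a_\alpha\delta)-C|\delta|^2/\sigma^2)$ for $|\delta|\le\sigma$, where $|a_\alpha|\le\sigma^{-1}\log^2N$.}
\item[(iii)] \emph{For each $X$, in bases with $\Gamma^X_{\alpha\alpha}=1$, we have $\|t_\alpha-z_\alpha\|\le N^{-1/2+\eta}$ and $\|\Gamma^X_{\alpha\gamma}\|\le v_{\alpha\gamma}$ for $\gamma\neq\alpha$.}
\item[(iv)] \emph{In the same bases, for $|\delta|\le N^{-1/2-\epsilon/2}$ and $\gamma\ne\alpha$, we have $\|\partial_\delta b^X_\alpha\|\le N^{1/2+\epsilon/4}$ and $\|\partial_\delta\Gamma^X_{\alpha\gamma}\|\le N^{1/2+\epsilon/4}v_{\alpha\gamma}$.}
\end{enumerate}
The proof is in Appendix C.

\subsection*{Localization}

For a set $A$ of clusters, restrict (\ref{pencil}) to the blocks in $A$. The levels are almost surely simple, by analyticity in the Schur entries and because they are simple for diagonal $x$. Normalize $\phi^\dagger\Gamma^B\phi=1$ and put $\phi'=e^{-E}\mu^\dagger\phi$. Define the profile $\psi\ge0$ of the level by
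\[
\psi_\alpha^2=\tfrac12\big(\phi_\alpha^\dagger\Gamma^B_{\alpha\alpha}\phi_\alpha+\phi_\alpha'^\dagger\Gamma^S_{\alpha\alpha}\phi'_\alpha\big).
\]
Let $\Omega_A$ be the event that the off-diagonal bounds in (iii) hold within $A$. On it $\sum_\alpha\psi_\alpha^2=1+o(1)$. By completeness, the sum over levels is $\sum_\psi\psi_\alpha^2=|\alpha|+o(1)$. We claim
\be\label{loc}
F:=\max_{A}\max_{\alpha\in A}\ \E\Big[1_{\Omega_A}\sum_\psi\psi_\alpha\sum_{\gamma\ne\alpha}\psi_\gamma\Big]\le N^{-\eta/3}.
\ee
The integrand is at most $CN$, so we may insert or remove $1_\Omega$.

\emph{Velocity of a level.} Shift $\alpha$ by $\delta=\omega z_\alpha/n$ with $\omega$ real. Then $\dot\mu_\alpha=\theta\mu_\alpha=\mu_\alpha\theta$, where $\theta=z_\alpha t_\alpha^{-1}$. The contribution of $\dot\mu$ to $\dot E$ has the two forms
\[
\re\,\phi_\alpha^\dagger\theta(\Gamma^B\phi)_\alpha=\re\,\phi_\alpha'^\dagger\theta(\Gamma^S\phi')_\alpha .
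\]
Average them and use (iii). The contribution of $\dot\Gamma^X$ is smaller by (iv), since $n\ge N^{1/2+\epsilon}$. On $\Omega$ we obtain
\[
\dot E=(1+o(1))\psi_\alpha^2+O\big(\psi_\alpha(v\psi)_\alpha\big).
\]
Say that $\psi$ \emph{peaks} at $\alpha$ if $\psi_\alpha\ge C_0(v\psi)_\alpha+N^{-2}$, with $C_0$ large. Then $\dot E\ge\psi_\alpha^2/2$.

\emph{Averaging over the shift.} Condition on the line along which the shift moves $x$. The system $A\setminus\alpha$ is constant on it. Let $J$ be a unit interval in $\omega$ that contains a point $\omega_0$ of $\Omega$. For fixed $E$, continue $Q$ analytically in $\omega$, and multiply it on both sides by $(e^{-2E}\mu\Gamma^S\mu^\dagger+\Gamma^B)^{-1/2}$ taken at $\omega_0$.

At $\omega_0$ the resulting matrix has eigenvalues $\tanh(E_j-E)$. For $|\omega-\omega_0|\le3$ it changes by a matrix of bounded rank and bounded norm, by (iii) and (iv). Apply Jensen's formula to its determinant. It follows that $E$ is a level for at most $C(1+\log^+(1/d))$ values $\omega\in J$, where $d$ is the distance from $E$ to the levels at $\omega_0$. Change variables from $\omega$ to $E$, and treat $d\le N^{-7}$ separately. This gives
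\be\label{avg}
\int_J1_\Omega\sum_{\psi\ {\rm peaks\ at}\ \alpha}\psi_\alpha^2\,\Phi(E_\psi)\,d\omega\le C\log N\int\Phi(E)\,dE+N^{-2}
\ee
for every function $0\le\Phi\le N^3$ determined by the system $A\setminus\alpha$.

By (i), at most $nw\Lg$ unit intervals meet $\Omega$. By (ii), the conditional density of $\omega$ is at most $\Lg/(nw)$ on $\Omega$. The expectation of the integrand in (\ref{avg}) is therefore at most $\Lg(\E\int\Phi+N^{-2})$.

\emph{Closing the estimate.} Let $(E_j,\phi^j,\psi^j)$ belong to $A\setminus\alpha$. Expand the part of $\phi$ outside $\alpha$ as $\sum c_j\phi^j$. The same part of $\phi'$ has coefficients $c_je^{E_j-E}$. Equation (\ref{pencil}) gives
\[
c_j\big(e^{2(E_j-E)}-1\big)=\phi^{j\dagger}\Gamma^B\phi_\alpha-e^{E_j-E}\phi'^{j\dagger}\Gamma^S\phi'_\alpha .
\]
Consequently
\be\label{cav}
\sum_{\gamma\ne\alpha}\psi_\gamma\le C\psi_\alpha\sum_j\Big(1+\frac1{|E-E_j|}\Big)y_j,\qquad y_j=(v\psi^j)_\alpha\sum_\gamma\psi^j_\gamma .
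\ee
By the definition of $F$, we have $\E[1_{\Omega_{A\setminus\alpha}}\sum_jy_j]\le C\bar v(F+1)$.

At a peak, $\sum_{\gamma\neq\alpha}\psi_\gamma/\psi_\alpha\le N^3$. So by (\ref{cav}) this ratio is at most $C\sum y_j+\Phi(E)$, where
\[
\Phi(E)=1_{\Omega_{A\setminus\alpha}}\min\Big(N^3,\ C\!\!\sum_{|E-E_j|\le1}\frac{y_j}{|E-E_j|}\Big),
\qquad \int\Phi\le C1_{\Omega_{A\setminus\alpha}}\log N\sum_jy_j+N^{-2}.
\]
By (\ref{avg}), the levels that peak at $\alpha$ contribute at most $\Lg\bar v(F+1)$ to (\ref{loc}). For the others $\psi_\alpha<C_0(v\psi)_\alpha+N^{-2}$, so they contribute at most $C\bar v(F+1)$. Hence $F\le\Lg\bar v(F+1)$, which proves (\ref{loc}).

\emph{Small gaps are rare.} From now on $A$ contains all clusters. Let $\alpha(j)$ be the cluster where the profile $\psi^j$ of the $j$-th level is largest. By (\ref{loc}), with probability tending to one,
\be\label{mass}
\sum_j\sum_{\gamma\ne\alpha(j)}(\psi^j_\gamma)^2\le mN^{-\eta/4}.
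\ee
So all but $o(m)$ levels have $\psi_\alpha^2\ge2/3$ at a singleton $\alpha$, and these singletons are distinct. For such a level, row $\alpha$ of (\ref{pencil}) and (i) give
\[
E=n\log|\lambda_\alpha|+\tfrac12\log(\Gamma^S_{\alpha\alpha}/\Gamma^B_{\alpha\alpha})+o(1)=n\log|\lambda_\alpha|+O(\log N).
\]
A given $E$ is thus reached from only $O(\log N)$ intervals $J$. If another level lies within $s$ of $E$, then by interlacing so does a level of $A\setminus\alpha$. Let $\Phi(E)$ count the levels of $A\setminus\alpha$ within $s$ of $E$, so that $\int\Phi\le2ms$. Apply (\ref{avg}) on each $J$, with $\Phi$ restricted to the values reached from $J$. The probability of such a neighbour is at most $\Lg ms/(nw)+o(1)$. Hence
\be\label{minami}
\mbox{all but $o(m)$ gaps exceed }N^{-\eta/100}\,n/N,\mbox{ with probability tending to one.}
\ee

\subsection*{Independent displacements: proof of Theorem 2}

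Put $\tau=N^{\eta/100}n/N$. Let $u_\alpha$ be independent and uniform on $[-1,1]$ for singletons, and zero for the other clusters. Apply the shifts $\omega=\tau u_\alpha$ one after another. Stop if the matrix leaves $\Omega$ or if the accumulated density ratio falls below $1/2$.

By (ii), the logarithm of this ratio is at least a martingale minus $o(1)$. The martingale has variance at most $m\Lg(\tau/nw)^2\to0$. At each step, the probability that the ratio is at least $1/2$ while the matrix is outside $\Omega$ is at most $2\,{\rm Prob}(\Omega^c)$. So with probability tending to one we never stop, and the final ratio is at least $1-o(1)$. The law of the final matrix is therefore within $o(1)$ of the law of $x$ in total variation.

Let $u=\oplus u_\alpha$. By (iv), the shifts change the quadratic forms $\Gamma^X$ by a relative amount $O(N^{-\epsilon/2}\tau)$, which is also $o(1)$. Up to an error $O(N^{-\epsilon/2}\tau)$ in each level, they simply replace $\mu$ by $\mu e^{\tau u}$.

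Suppose first that $\tau\le1$. Choose bases with $\Gamma^S_{\alpha\alpha}=1$, so that $\|\Gamma^S-1\|\le\bar v$. The block levels are the levels of $(\Gamma^B)^{-1/2}\mu(\Gamma^S)^{1/2}$, with right singular vectors $e_j=(\Gamma^S)^{1/2}\phi'^j$. The shifts multiply this matrix on the right by $(\Gamma^S)^{-1/2}e^{\tau u}(\Gamma^S)^{1/2}$. By (\ref{mass}), this factor differs from $\sum_je^{\tau u_{\alpha(j)}}e_je_j^\dagger$ by at most $CN^{-\eta/8}\tau\sqrt m$ in the Hilbert--Schmidt norm.

Multiplication by a matrix $\Theta$ moves the ordered levels, in $\ell^2$, by at most the $\ell^2$ norm of the levels of $\Theta$ (Gel'fand--Naimark; see \cite{bhatia}, Section III.4). So after discarding $o(m)$ of them, the new levels lie within $N^{-\eta/10}\tau$ of points
\[
\hat E_\alpha+\tau u_\alpha ,
\]
where $\alpha$ runs over all but $o(m)$ singletons and the $\hat E_\alpha$ do not depend on $u$. For $\tau>1$ the same holds more simply, because dropping the off-diagonal blocks of $\Gamma^X$ moves each level by $O(\bar v)$.

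Given $x$, these points are independent and lie in an interval of length $nw\Lg$. Cut it into cells of length $\tau/\log N$. There are $o(m)$ cells. Given the cell of each point, all but $o(m)$ points are uniform in their cells. The law of large numbers for uniform spacings gives $\G\to\G_0$ for these points.

The final matrix also satisfies (\ref{minami}), and $N^{-\eta/10}\tau\ll N^{-\eta/100}n/N$. So $\G\to\G_0$ for its block levels, and hence for those of $x$. By Lemma 1 and (i), all but $o(m)$ block levels agree up to $N^{-10}$ with the levels of $x^n$ that correspond to the annulus. Summing over the annuli proves Theorem 2. $\square$

\section*{Applications}

\emph{Isotropic ensembles.} For (\ref{iue}), the norm of $x$ is bounded with overwhelming probability by the standard confinement estimate for log-gases \cite{agz}. Taylor's formula then gives (\ref{reg}). So products and powers have the same gap statistics for $\log N\ll n\ll\sqrt N$, in both the IUE and the IOE, even when $V$ has several wells. If $V(t^2)$ is uniformly convex, Klein's lemma \cite{agz} shows that the IUE is convex. An example is $V(a)=a+a^2$. Let $f$ be the ratio of the smaller of two adjacent gaps to the larger. For $n=N^{\alpha}$, its average over the levels of $x^n$ tends to the GUE value, about $0.60$, if $0<\alpha<1/2$. It tends to $2\log2-1\approx0.39$ if $\alpha>1/2$.

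\emph{Truncations.} Remove $\kappa N$ rows and columns from a Haar unitary or orthogonal matrix of size $(1+\kappa)N$, with fixed $\kappa>1$. The remaining block has a density proportional to $\det(1-x^\dagger x)^{\beta((\kappa-1)N+1)/2-1}$. Its norm concentrates at $2\sqrt\kappa/(1+\kappa)<1$ \cite{collins}. The ensemble is smooth, and it is convex in the unitary case.

\emph{Ensembles without invariance.} Let $\sqrt Nx$ have independent, identically distributed, centered subgaussian entries with density $e^{-v}$, where $v$ has bounded second derivatives. The matrix $A$ in (\ref{reg}) then has independent centered subgaussian entries of size $\sqrt N$, so the ensemble is smooth. A bounded deterministic matrix plus a Ginibre matrix is also smooth. Theorem 1 applies to both.

\section*{Discussion}

The relation between products and powers extends from global densities to the gaps between singular values. For convex ensembles the power keeps the Wigner--Dyson statistics up to $n=N^{1/2+o(1)}$ and then loses level repulsion. This is much earlier than the scale $n\asymp N$ at which a Ginibre product changes its statistics, and that change is towards greater rigidity.

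Our statements concern averages over the spectrum, not a fixed energy. We have not treated $n=O(\log N)$, the critical regime $n\asymp\sqrt N$, or isotropic matrices with deterministic singular values. In Theorem 3 the spread of the levels remains a hypothesis. For real matrices with $n\gg\sqrt N$ we expect Poisson-distributed doublets, one for each conjugate pair of eigenvalues, but we have not proved this.

\section*{Appendix A}

Let $I$ be a bounded open interval. Let $y$ run over finitely many distinct points outside $I$, including both ends. Let $\nu_\alpha\propto e^{-\beta\mathcal H}$ be the law of $t_1<\dots<t_K$ in $I$, where
\[
\mathcal H=-\sum_{i<j}\log(t_j-t_i)-\sum_{i,y}\log|t_i-y|-\alpha\sum_it_i .
\]

\noindent\textbf{Lemma 4.} \emph{Under $\nu_0$ conditioned on $\sum t_i$, the statistic $\G$ converges in probability, as $K\to\infty$, to a constant depending only on $f$ and $\beta$. The convergence is uniform in $I$, in the points $y$ and in the sum.}

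\medskip\noindent\emph{Two consequences of convexity.} Both hold for any convex one-body potential. Let $t^*$ minimize $\mathcal H$. Since $\mathcal H(t)-\mathcal H(t^*)\le(t-t^*)\cdot\nabla\mathcal H(t)$, integration by parts gives
\be\label{vir}
\E[\mathcal H(t)-\mathcal H(t^*)]\le K .
\ee
If $|\G(t)-\G(t')|\ge\tau$, then a fraction $c(\tau)$ of the gaps differ by a factor of at least $1+c(\tau)$. So $\mathcal H$ at the midpoint is below the mean of its two values by $c(\tau)K$. The Pr\'ekopa--Leindler inequality \cite{bl} then gives
\be\label{pl}
\nu(A)\,\nu(A')\le e^{-c(\tau)K}
\ee
for sets $A,A'$ on which the values of $\G$ differ by at least $\tau$.

\medskip\noindent\emph{The minimizer is locally a lattice.} Let $F(t)=e^{\alpha t}\prod_z(t-z)$, where $z$ runs over all $t_i^*$ and $y$. As in Stieltjes' electrostatic problem, the equilibrium equations read $F''(t_i^*)=0$. So $q=-F''/F$ is analytic on $I$, and
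\[
q(t_i^*)=3\sum_{z\ne t_i^*}(t_i^*-z)^{-2}.
\]
The zeros of $F$, $F'$ and $F''$ are real and interlace. Hence $F''$ has no other zeros in $[t_1^*,t_K^*]$, and $q>0$ there. Both $F'/F$ and $F''/F'$ map the upper half-plane to the lower one, so $|\arg q|<\pi$.

Let $d_i$ be the distance from $t_i^*$ to $\{t_1^*,t_K^*\}$. The imaginary part of $\log q$ is bounded, so $|(\log q)'|\le C/d_i$ within $d_i/2$ of $t_i^*$. Also $\ell_i:=\pi/\sqrt{q(t_i^*)}\le Cd_i/\sqrt{\min(i-1,K-i)}$. As $\min(i,K-i)\to\infty$, the equation $F''+qF=0$ therefore shows that $F(t_i^*+\ell_is)$, suitably normalized, tends to $\sin\pi s$. Uniformly in all parameters,
\be\label{lat}
\frac{t^*_{i+j}-t_i^*}{\ell_i}\to j,\qquad \sum_{z\ne t_i^*}\frac{\ell_i^2}{(t_i^*-z)^2}=\frac{\pi^2}3=\sum_{j\ne0}\frac1{j^2}.
\ee
In particular, the part of the sum beyond $J$ neighbours is at most $2/J+o(1)$.

\medskip\noindent\emph{Comparison with a fixed gas.} For a pair of points, let $r$ be their distance divided by their distance in the minimizer. With $\chi(r)=r-1-\log r$, we have $\mathcal H(t)-\mathcal H(t^*)=\sum_{\rm pairs}\chi(r)$, including the pairs $(t_i,y)$. Put $e_d=K^{-1}\E\sum_i\chi(r_{i,i+d})$. Then $\sum e_d\le1$ by (\ref{vir}).

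Fix a large $\Theta$ and then a small $\varepsilon$; constants may depend on $\Theta$. Take any two measures of the form $\nu_\alpha$, both with $K$ large. Averaging with weights $1/R$, we find $R\ge\varepsilon^{-4}$, bounded in terms of $\varepsilon$, such that for both measures
\[
Re_R+\sum_{\varepsilon^3R\le d\le R/\varepsilon^3}e_d\le\varepsilon^3 .
\]
By Markov's inequality, all but an expected fraction $O(1/\Theta+\varepsilon)$ of the segments $t_a,\dots,t_{a+R}$ have three properties:
\begin{itemize}
\item for each endpoint, the sum of $\chi(r)$ over the pairs containing it is at most $\Theta$;
\item the part of that sum with index distance in $[\varepsilon^3R,R/\varepsilon^3]$ is at most $\varepsilon^2$;
\item $\chi(r_{a,a+R})\le\varepsilon^2/R$.
\end{itemize}
Discard $o(K)$ segments near the ends, and use units with $\ell_a=1$. Write $t_{a+i}=t_a+\lambda s_i$ with $s_0=0$ and $s_R=R$. Then $|\lambda-1|\le C\varepsilon/\sqrt R$.

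Given the endpoints and the outside points, $s_1,\dots,s_{R-1}$ have density proportional to $|\Delta(s)|^\beta e^{\beta\sum U(s_i)}$. With $\bar s=R-s$,
\[
U'(s)=\frac1s-\frac1{\bar s}+\lambda\Big[\alpha+\sum_{j\ge1}\frac1{\lambda s+r_jD_j}-\sum_{j\ge1}\frac1{\lambda\bar s+r_j'D_j'}\Big].
\]
Here $D_j,D_j'$ are the distances, in the minimizer, from the endpoints to the outside points, and $r_j,r'_j$ are the corresponding ratios. Let $\nu^R$ be the gas with $U_0'(s)=\sum_{j\ge0}[(s+j)^{-1}-(\bar s+j)^{-1}]$. Its minimizer is $s_i=i$.

If $\lambda$ and all ratios are replaced by 1, then $U'-U_0'\to0$ uniformly, by (\ref{lat}) and the equilibrium equation at one interior point. The ratios lie in $[1/C,C]$. With $d=\min(s,\bar s)$ we obtain
\[
|U'-U_0'|\le o(1)+C|\lambda-1|\log\frac{eR}d+C\sum_{j\ge1}\Big(\frac{|r_j-1|}{s+D_j}+\frac{|r'_j-1|}{\bar s+D'_j}\Big)\le C\,\frac{\varepsilon+1_{d\le\varepsilon R}}{\sqrt d}.
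\]
The last step is the Cauchy--Schwarz inequality, applied separately to $j<\varepsilon^3R$, to $j>R/\varepsilon^3$ and to the range between.

Let $\mathcal D=\sum_i[(\sqrt{s_i}-\sqrt i)^2+(\sqrt{\bar s_i}-\sqrt{R-i})^2]$. Our segments have $\mathcal D\le CR$. Since $-U_0''\ge1/s+1/\bar s$, (\ref{vir}) gives $\E\mathcal D\le R$ under $\nu^R$. On $\{\mathcal D\le CR\}$, at most $C\varepsilon R$ of the intervals $[i,s_i]$ meet $\{d\le\varepsilon R\}$. Hence
\[
\Big|\sum_i\int_i^{s_i}(U'-U_0')\,ds\Big|\le C\sqrt\varepsilon\,R .
\]
On this set the conditional law is therefore at most $2e^{C\sqrt\varepsilon R}\nu^R$.

Fix $\tau>0$. By (\ref{pl}), if $\varepsilon$ is small, most segments have $\G$ within $\tau$ of its median under $\nu^R$. This median is the same for both measures. So $\G$ converges under $\nu_\alpha$ to one constant, uniformly in all parameters.

\medskip\noindent\emph{Fixing the sum.} The conditioned law does not depend on $\alpha$. The sum has a log-concave density $p$. Choose $\alpha$ so that $p$ is maximal at the prescribed value $s$. By (\ref{vir}) in one dimension, $p\ge e^{-4}p(s)$ with probability at least $3/4$. So there is $s'$ with $p(s')\ge e^{-4}p(s)$, given which $\G$ is within $\tau$ of the constant with probability at least $1/2$.

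Apply the Pr\'ekopa--Leindler inequality to the slices with sums $s$ and $s'$. The middle slice has weight at most $p(s)$. On the slice $s$, a deviation larger than $2\tau$ thus has probability at most $2e^4e^{-c(\tau)K}$. $\square$

\section*{Appendix B}

We show that the levels in Theorem 1 are spread. Let $X=x_1\cdots x_p$ have eigenvalues $\lambda_j=e^{s_j+i\theta_j}$. With overwhelming probability all factors are regular.

\medskip\noindent\emph{Eigenvalues.} The generalized Schur decomposition (\cite{ipsen}, Appendix A) writes $x_a=O_aT_aO_{a+1}^\dagger$, with $O_a$ unitary or orthogonal and $O_{p+1}=O_1$. The $T_a$ are block upper triangular. The blocks have size one, or size two for a conjugate pair when $\beta=1$. The Jacobian is proportional to $\prod|\lambda_i-\lambda_j|^\beta$, taken over pairs in different blocks.

Fix a small $\varepsilon$. Multiply the $i$-th diagonal block of every $T_a$ by $e^{u_i}$, with $u_i$ independent and uniform on $[-\varepsilon,\varepsilon]$. The density ratio $\varrho$, including the volume factor, has mean at most 1. By Jensen's and Markov's inequalities, $\E_u\log\varrho\le N$ with overwhelming probability. The densities of the factors contribute at least $-Cp\varepsilon^2N^2$ to $\E_u\log\varrho$, by (\ref{reg}). The volume factor contributes zero. For the Jacobian use
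\[
\log|\lambda_i-\lambda_j|=\frac{s_i+s_j}2+\frac{|s_i-s_j|}2-\sum_{l\ge1}\frac1le^{-l|s_i-s_j|}\cos l(\theta_i-\theta_j).
\]
Insert the factor $(1-1/N)^l$ in the series and include the pairs within a block. In a lower bound for $\E_u\log\varrho$, these two steps cost $O(N\log N)$. Each kernel in the series is positive definite. Averaging over independent shifts multiplies its Fourier transform by a number in $[0,1]$. So the change of the series contributes a nonnegative amount.

The term $|s_i-s_j|$ never decreases on average, and it gains at least $cp\varepsilon$ if $|s_i-s_j|\le p\varepsilon$. There are thus at most $C\varepsilon N^2$ such pairs. Every interval of length $p\varepsilon$ contains at most $C\sqrt\varepsilon N$ of the $s_i$.

\medskip\noindent\emph{Resolvent.} With $X'=x_2\cdots x_p$,
\[
z(z-X)^{-1}=1+x_1(zX'^{-1}-x_1)^{-1}.
\]
Each nonzero entry of the last inverse has the form $1/(\zeta-\xi)$, where $\xi$ is an entry of $x_1$ and $\zeta$ does not depend on $\xi$. The conditional density of $\xi$ is at most $CN$ at regular points. So $\|z(z-X)^{-1}\|^{1/2}$ has mean at most $N^C$ on the regular event. It is subharmonic off the spectrum. Integrate over $\log z$ and use the mean value inequality. For any $D$ and $C_1$ there is $C$ such that, with probability $1-O(N^{-D})$,
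\be\label{res}
\|z(z-X)^{-1}\|\le N^{C}\quad\mbox{whenever }\big|\log|z|\big|\le N\mbox{ and }\min_j|\log(z/\lambda_j)|\ge N^{-C_1}.
\ee

Within $1/N$ of any number there is an $s$ at distance at least $N^{-3}$ from all $s_j$. By Cauchy's formula on $|z|=e^s$, we have $\|X^k\|\le N^Ce^{ks}$ on the inner invariant subspace and $\|X^{-k}\|\le N^Ce^{-ks}$ on the outer one. Consider a subinterval of $[-Cn,Cn]$ of length $L$. By the min-max principle, it contains no more levels than there are $s_j$ in some interval of length $(L+C\log N)/k+2/N$.

For $L=\sqrt{n\log N}$ this length is eventually below $p\varepsilon$. The levels outside $[-Cn,Cn]$ are few, by the determinant bound in the proof of Theorem 1, which did not use the spread. Since $\varepsilon$ is arbitrary, the levels are spread. $\square$

\section*{Appendix C}

Let $x$ come from a convex ensemble. Its Schur form $T$ has density proportional to $|\Delta(\lambda)|^2e^{-\mathcal V(T)}$. Given the eigenvalues, in any chosen order, the strictly upper part has density proportional to $e^{-\mathcal V(T)}$.

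\medskip\noindent\emph{Counting eigenvalues.} Move $l$ eigenvalues by independent vectors, uniform in the disc of radius $\theta'/\sqrt N\le c$. By (\ref{reg}), the subharmonicity of $\log|\Delta|$ and Jensen's inequality, the density at a regular point is at most $e^{Cl\theta'^2}$ times its average over these moves. If the $l$ points start in one disc of radius $\theta/\sqrt N$, their mutual repulsion improves this bound by the factor $(3\theta/\theta')^{l(l-1)}$.

Let $\#(\theta)$ be the number of eigenvalues in such a disc. Taking $\theta'=6\theta$ bounds the probability of $\#(\theta)\ge l$, on the regular event, by $N^le^{Cl\theta^2}2^{-l(l-1)}$. Now take $\theta'=1$ and restrict to $\#(2)\le C\log N$, an event that the moves preserve. The bound becomes $(C\log N)^l(3\theta)^{l(l-1)}$. Outside a negligible event, all discs therefore satisfy
\be\label{count}
\#(\theta)\le C(\theta^2+\log N),\qquad\mbox{and}\qquad \#(\theta)\le C\sqrt{\frac{\log N}{\log(1/\theta)}}\quad\mbox{for }N^{-1/4}\le\theta\le\tfrac16 .
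\ee
The averaging inequality with $\theta'=1$ also bounds the $l$-point correlation function, restricted to the complement of that event, by
\be\label{corr}
(C_lN\log N)^l .
\ee
The points $z_i$ inherit these bounds.

\medskip\noindent\emph{Proof of Lemma 3 (i) and (ii).} By (\ref{corr}), outside a negligible event the eigenvalues are at distance at least $N^{-C}$ from each other and from 0. Then (\ref{res}) bounds the spectral projections, which gives (i).

Given $z$, the density acquires the factor $\prod e^{-|\lambda_i-z_i|^2/\sigma^2}$. A cluster is at distance at least $2w$ from the other eigenvalues. By (\ref{count}), the second derivative of $\log|\Delta|^2$ along its shift is at most $C/\sigma^2$ in modulus. With (\ref{reg}) this gives the inequality in (ii). Since $\E\varrho_\alpha(\delta)\le1$, Markov's inequality at $\delta=\pm\sigma,\pm i\sigma$ bounds $a_\alpha$.

\medskip\noindent\emph{Proof of (iii).} Let $H$ be the block of $T$ between two adjacent diagonal blocks. Condition on those two blocks and on all eigenvalues. The law of $H$ is even, by conjugation with signs. It is uniformly log-concave, since marginals preserve this property \cite{bl}. So $H$ is subgaussian, and for fixed matrices $P,P'$,
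\be\label{sg}
\big(\E\|PHP'\|_2^p\big)^{1/p}\le C\sqrt{p/N}\,\|P\|_2\|P'\|_2 .
\ee
In particular all off-diagonal entries are at most $(\log N)^{2/3}/\sqrt N$, with overwhelming probability, in each of the polynomially many orderings used below.

If $\Gamma^X_{\alpha\alpha}=1$, then $t_\alpha$ is unitarily equivalent to the Schur block of $\alpha$ placed last in $X\cup M$. This gives the first bound. Now place $\alpha,\gamma$ last, with diagonal blocks $t,t'$. The two row spaces are those of $(1,Z)$ and $(0,1)$, where $tZ-Zt'=H$. The strictly upper parts of $t$ and $t'$ are much smaller than $d_{\alpha\gamma}$. Hence $\|\Gamma^X_{\alpha\gamma}\|\le\|Z\|\le C\|H\|/d_{\alpha\gamma}$, which gives the second bound.

\medskip\noindent\emph{Resolvents of blocks.} For a diagonal block $T'$ of $T$ put
\[
R=(z-T')^{-1},\quad \Lambda=1+\|R\|_2^2/N,\quad a_j=\frac1{N|z-\lambda_j|^2},\quad U=\sum_j\log(1+a_j),
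\]
where $j$ runs over the block. Adding a first row $(\lambda_j,g)$ to $T'$ adds the row $y=(1,gR)/(z-\lambda_j)$ to $R$. Then $\Lambda$ grows by $a_j(1+\|gR\|^2)$, and $\Tr(R^\dagger R)^2$ grows by $2Na_j\|gRR^\dagger\|^2+\|y\|^4$. By (\ref{sg}) and Minkowski's inequality,
\be\label{mom}
\|\Lambda\|_{L^p}\le e^{C_pU},\qquad \big\|\Tr(R^\dagger R)^2\big\|_{L^p}\le C_pe^{C_pU}\sum_j|z-\lambda_j|^{-4}.
\ee

\medskip\noindent\emph{Proof of (iv).} Put $d=N^{-1/2+10\eta}$. Call an eigenvalue of $(X\cup M)\setminus\alpha$ \emph{near} if it is within $d$ of $z_\alpha$, and \emph{far} otherwise. For $|z-z_\alpha|\le d/2$, the far ones have $U\le C\log N$ by (\ref{count}). Split them into a bounded number of groups, each with $U$ at most a very small multiple of $\log N$.

By (\ref{mom}), outside a negligible event each group has two properties. The average of $\sqrt\Lambda$ over the circle $|z-z_\alpha|=d/2$ is at most $N^\eta$. Also $\|R(z_\alpha)\|\le N^{1/2-\eta}$, because $\sum|z_\alpha-\lambda_j|^{-4}\le CN/d^2$.

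Order the Schur form as $\alpha$, the far groups, and then the near group. We extend $b_\alpha^X$ one group at a time. Let $h(\delta)$ be the part already built, in a basis in which $h(0)$ has orthonormal rows. Let $t$ be $t_\alpha$ in that basis. It is again a Schur block of $\alpha$, so $\|t-z_\alpha\|\le N^{-1/2+\eta}$. If $H$ couples the next group to the earlier ones, the new columns are
\be\label{syl}
Z(\delta)=\frac1{2\pi i}\oint(z-t-\delta)^{-1}h(\delta)HR(z)\,dz ,
\ee
where the contour surrounds the cluster and no eigenvalue of the group. Fix $|\delta|\le\sigma'=\sigma/\log^2N$.

For a far group use the circle $|z-z_\alpha|=d/2$. By (\ref{sg}),
\[
Z(\delta)=h(\delta)HR(z_\alpha)+O(N^{-\eta}\|h(\delta)\|),\qquad \|Z(\delta)\|\le\Lg\sqrt{\Lambda(z_\alpha)}\,\|h(\delta)\| .
\]
There is a matching lower bound,
\[
1+Z(0)Z(0)^\dagger\ge c\Lambda(z_\alpha)/\log N .
\]
It is trivial if $\|R(z_\alpha)\|_2^2\le N$. Otherwise a dyadic decomposition gives $r$ singular values of $R(z_\alpha)$ that are at least $s$, with $rs^2\ge c\|R(z_\alpha)\|_2^2/\log N$. The bound on $\|R(z_\alpha)\|$ forces $r\ge N^\eta$. By (\ref{ball}) and a net, with overwhelming probability every unit combination of the rows of $h(0)H$ has norm at least $c\sqrt{r/N}$ in those $r$ directions. This proves the lower bound. After the rows are normalized again, each far group has increased $\|h(\delta)\|$ by at most a factor $\Lg$.

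For the near group, take as contour the boundary of the union of the discs of radius $w$ around the points $z_i$ of $\alpha$. It has length $O(w)$ and stays at distance at least $w/2$ from all eigenvalues. On it, (\ref{count}) gives for both $\alpha$ and the near group
\[
U\le C\int_0^{2\eta\log N}\sqrt{\frac{\log N}u}\,du+C\eta\log N+o(\log N)\le C\sqrt\eta\,\log N ,
\]
with $C$ independent of $\eta$. Choose $p$ large in terms of $\epsilon$, and then $\eta$ small. Equations (\ref{sg})--(\ref{syl}) give $\|Z(\delta)\|\le N^{\epsilon/10}\|h(\delta)\|$ outside a negligible event. The last normalization only decreases norms. So $\|b_\alpha^X(\delta)\|\le N^{\epsilon/9}$.

By (ii), $\varrho_\alpha(\delta)\ge c$ for $|\delta|\le\sigma'$. The shifted matrix therefore also satisfies (iii) outside a negligible event. It follows that $\|\Gamma^X_{\alpha\gamma}(\delta)\|\le N^{\epsilon/9}v_{\alpha\gamma}$.

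By Fubini's theorem, outside a negligible event both bounds hold on all but a fraction $N^{-3}$ of the circle $|\delta|=\sigma'$. On the rest of the circle both norms are at most $e^{N^2}$. Their logarithms are subharmonic, so both bounds hold with $N^{\epsilon/8}$ for all $|\delta|\le\sigma'/2$. Cauchy's estimate gives (iv). $\square$

\end{document}
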